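# The Limits of Stabilizing Out-of-Sample Risk by Dirichlet Process Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bariletto and Ho (2024) proposed to learn by minimizing a smooth ambiguity-averse criterion under a Dirichlet process posterior. Their main empirical finding is that this makes the out-of-sample risk less variable across training samples. We determine how far this effect can go. For affine losses in a large dimension $d$, $n\ge d^3$ observations and ambiguity aversion $\gamma\le\sqrt{nd}$, the worst-case standard deviation of the risk has order $\sqrt d/(\sqrt n+\gamma)$. The upper bound extends to Lipschitz convex losses up to a logarithm. Thus bounded aversion does not improve on the rate of empirical risk minimization, while $\gamma=\sqrt{nd}$ removes the dimension at no cost in the order of the excess risk. We then consider arbitrary procedures. For randomized classification over any class of VC dimension $d$, the least worst-case standard deviation compatible with excess risk $\varepsilon\gg\sqrt{d/n}$ is

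$$\frac{1-2\varepsilon+o(1)}{\sqrt n\,\log(n\varepsilon^2/d)},$$

and a calibrated version of the Dirichlet process optimizer attains it.

## 1 Introduction

Let $h:\Theta\times\Xi\to[0,1]$ be a loss, and let $\mathcal R_p(\theta):=\mathbb E_{\xi\sim p}[h(\theta,\xi)]$. A procedure turns an iid sample $\boldsymbol\xi^n$ from an unknown $p_*$ into a decision $\hat\theta$, possibly with the help of independent randomness. Its out-of-sample risk $\mathcal R_{p_*}(\hat\theta)$ is a random variable, which we summarize by the *excess risk* and the *variability*

$$\mathcal E_{p_*}(\hat\theta):=\mathbb E[\mathcal R_{p_*}(\hat\theta)]-\inf_{\theta\in\Theta}\mathcal R_{p_*}(\theta),\qquad \mathcal S_{p_*}(\hat\theta):=\big(\operatorname{Var}[\mathcal R_{p_*}(\hat\theta)]\big)^{1/2}.$$

With the aim of reducing both, Bariletto and Ho (2024) replace empirical risk minimization (ERM) by

$$\theta_n\in\arg\min_{\theta\in\Theta}V_{\boldsymbol\xi^n}(\theta),\qquad V_{\boldsymbol\xi^n}(\theta):=\int\phi(\mathcal R_p(\theta))\,Q_{\boldsymbol\xi^n}(\mathrm dp).\tag{1}$$

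Here $Q_{\boldsymbol\xi^n}$ is a Dirichlet process (DP) posterior. The function $\phi$ is convex and twice continuously differentiable with $\phi'>0$, and the Arrow–Pratt coefficient $\gamma_\phi^*:=\sup\phi''/\phi'$ measures ambiguity aversion. Their experiments show gains above all in $\mathcal S$, and Bariletto, Nguyen and Ho (2025) also report improved stability. The guarantees of Bariletto and Ho, however, concern the excess risk. Their Theorem 3.3 is vacuous once $\gamma_\phi^*\ge1$, and their Theorem 3.4 assumes $\gamma_\phi^*\to0$. On problems of dimension $d$, these results give at best $\mathcal S\lesssim\sqrt{d/n}$, which ERM also satisfies.

Several strands of work come close to this question. Maurer and Pontil (2009) and Duchi and Namkoong (2019) bound the excess risk of variance-penalized procedures, and the latter observe reduced variability in simulations. Gotoh, Kim and Lim (2021) study the variance of the realized out-of-sample reward, which includes the randomness of the test point. Lam (2021) shows that, in smooth problems of fixed dimension, a broad family of alternatives cannot asymptotically beat ERM in the increasing convex order. That order does not rank variances. The closest results are the concentration theorems of Chatterjee (2014) and van de Geer and Wainwright (2017). They assume that the true risk is curved, and they analyze a given estimator. We know of no earlier determination of the best variability attainable at a given excess risk.

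**Contribution.** Without any curvature assumption on the true risk, we obtain (i) matching upper and lower bounds on the variability of (1), where the lower bound covers every $\phi$ with a given $\gamma_\phi^*$ and every prior centering measure; (ii) a lower bound for all procedures, showing that variability below the order $n^{-1/2}$ is exponentially expensive in excess risk; and (iii) a procedure built on (1) that attains this bound, including its leading constant, on every VC class.

Section 2 shows that ambiguity aversion supplies the missing curvature. Section 3 studies the optimizer (1), Section 4 treats arbitrary procedures, and Section 5 discusses the scope of the results. All proofs are in Appendix A. Suprema and selections of minimizers are assumed measurable.

## 2 Ambiguity Aversion and Curvature

Under a DP prior with concentration $\alpha$ and centering measure $p_0$, the posterior is

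$$Q_{\boldsymbol\xi^n}=\mathrm{DP}(a,\bar p),\qquad a:=n+\alpha,\qquad \bar p:=\frac{\alpha p_0+n\,p_{\boldsymbol\xi^n}}{a},$$

where $p_{\boldsymbol\xi^n}$ is the empirical distribution. We allow $\alpha=0$. The default transformation of Bariletto and Ho is $\phi_\gamma(t):=(e^{\gamma t}-1)/\gamma$, whose Arrow–Pratt coefficient is $\gamma$ (their $1/\beta$). We set $\phi_0(t):=t$, so that $\alpha=\gamma=0$ gives ERM. For $\gamma>0$, minimizing (1) with $\phi_\gamma$ amounts to minimizing the certainty equivalent

$$U(\theta):=\frac1\gamma\log\int e^{\gamma\mathcal R_p(\theta)}\,Q_{\boldsymbol\xi^n}(\mathrm dp).$$

**Lemma 2.1.** *Let $\lambda:=\gamma/a\in(0,1/2]$ and $\ell(x):=-\lambda^{-1}\log(1-\lambda x)$. For every $\theta$,*

$$0\le\min_{\eta\in[0,1]}\mathbb E_{\xi\sim\bar p}\big[\eta+\ell(h(\theta,\xi)-\eta)\big]-U(\theta)\le\frac{6\lambda}{a}.$$

The first inequality is a dual form of a bound of Perrault et al. (2024), and the corresponding limit as $a\to\infty$ appears in Denti and Pomatto (2026). We need the explicit error term, which is much smaller than the fluctuations under study.

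Since $\ell''\ge4\lambda/9$, the lemma says that ambiguity aversion creates curvature of order $\gamma/n$ in the centered loss $h(\theta,\cdot)-\eta$. The curvature is measured in the same $L^2$ norm that governs sampling noise. This is the source of the stabilization.

## 3 Statistical Properties

In this section, $\Theta\subset\mathbb R^d$ is compact and convex, and $\theta\mapsto h(\theta,\xi)$ is continuous and convex.

**Finite-Sample Guarantees.** We measure complexity by a number $D\ge1$ in either of two ways:

- (a) $h$ is affine in $\theta$, and $D=d$;
- (b) the class $\{h(\theta,\cdot):\theta\in\Theta\}$ contains a $1/n$-net, in the supremum norm, with at most $e^D$ elements.

For $\kappa$-Lipschitz losses, (b) holds with $D=O\big(d\log(2+n\kappa\operatorname{diam}\Theta)\big)$.

**Theorem 3.1.** *Assume (a) or (b). Let $n\ge4D$, $0\le\gamma\le\sqrt{nD}$ and $\phi=\phi_\gamma$. For all $p_0$ and $p_*$,*

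$$\mathcal E_{p_*}(\theta_n)\le C\sqrt{\frac Dn},\qquad \mathcal S_{p_*}(\theta_n)\le C\left[\frac{\sqrt D}{\sqrt n+\gamma}+\Big(\frac Dn\Big)^{3/4}\right],$$

*where $C$ depends only on $\alpha$. If $n\ge D^3$, the term $(D/n)^{3/4}$ can be omitted.*

For $\gamma=\sqrt{nD}$ and $n\ge D^3$, the risk of the unmodified optimizer therefore fluctuates no more, in order, than a single sample mean.

**Lower Bounds.** No other transformation with the same Arrow–Pratt bound does better.

**Theorem 3.2.** *There are absolute constants $c,d_0>0$ such that, for each $d\ge d_0$, some problem of type (a) with finite $\Xi$ has the following property. For all $n\ge4d$, all $\alpha\le\sqrt{nd}/20$, all $p_0$, and all $\phi$ with $\gamma_\phi^*\le n/2$, there is a $p_*$ for which every choice of $\theta_n$ satisfies*

$$\mathcal S_{p_*}(\theta_n)\ge\frac{c\sqrt d}{\sqrt n+\gamma_\phi^*}.$$

In particular, ERM has worst-case variability of order $\sqrt{d/n}$. So does (1) whenever $\gamma_\phi^*=O(\sqrt n)$, a range that contains the vanishing aversion of Bariletto and Ho's asymptotic theory.

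## 4 Optimal Stabilization

A constant decision has zero variability, so a lower bound for arbitrary procedures must involve their accuracy. Define

$$\mathcal S_n^*(\varepsilon):=\inf\Big\{\sup_{p_*}\mathcal S_{p_*}(\hat\theta)\ :\ \sup_{p_*}\mathcal E_{p_*}(\hat\theta)\le\varepsilon\Big\},$$

where the infimum is over all procedures.

Let $\mathscr C$ be a class of $\{-1,1\}$-valued classifiers of VC dimension $d\ge1$. Let $\Theta$ be the convex hull of $\mathscr C\cup\{0\}$, and put $h(\theta,(x,y)):=(1-y\theta(x))/2$. This is the error probability of the randomized classifier with mean prediction $\theta(x)$. The decision $0$ is a fair coin.

**Theorem 4.1.** *Let $\varepsilon\le1/2$ and $\Lambda:=\log(\varepsilon\sqrt{n/d})$. For every such class $\mathscr C$, if $\Lambda\ge1$ then*

$$\mathcal S_n^*(\varepsilon)\ge\frac{1-2\varepsilon-4/\Lambda}{2\sqrt n\,\big(\Lambda+\log(2\Lambda^2)\big)}.\tag{2}$$

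*If $\Lambda$ exceeds an absolute constant, then, with an absolute implied constant,*

$$\mathcal S_n^*(\varepsilon)=\frac{1-2\varepsilon+O(\Lambda^{-1}\log\Lambda)}{\sqrt n\,\log(n\varepsilon^2/d)}.\tag{3}$$

Two consequences stand out when $\varepsilon\to0$. First, variability $1/(k\sqrt n)$ with $k$ large requires excess risk at least $e^{(1/2-o(1))k}\sqrt{d/n}$. Second, the variability cannot fall below $(1-o(1))/(\sqrt n\log(n/d))$, and this value is attained if $\varepsilon\to0$ slowly enough. The bound (2) also holds for improper procedures, which may output any $[-1,1]$-valued function.

**A Calibrated Robust Optimizer.** The upper bound comes from a construction that applies to any affine loss on a convex set $\Theta$. Every problem takes this form once lotteries over decisions are allowed. Suppose that, for some $v\ge1$,

$$\mathbb E\sup_{\theta\in\Theta}|\mathcal R_{p_{\boldsymbol\xi^k}}(\theta)-\mathcal R_{p_*}(\theta)|\le\sqrt{v/k}\qquad\text{for all }k\text{ and }p_*.\tag{4}$$

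Fix a default decision $\theta_\circ$ and a tuning parameter $L$. Put

$$m:=\lceil n/L\rceil,\qquad k:=n-m,\qquad \lambda:=L^4\sqrt{Lv/n},\qquad b:=L^2\lambda.$$

Let $w(x):=0$ for $x\le b$ and $w(x):=\min\{1,L^{-1}\log(x/b)\}$ for $x>b$. Let $G(x):=\int_{-\infty}^xw(y)\,\mathrm dy$. The procedure has three steps.

1. On the first $m$ observations, with $\gamma=\lambda(m+\alpha)$, find $\tilde\theta$ minimizing $U$ to within $1/n$.
2. On the other $k$ observations, with $\gamma=\lambda(k+\alpha)$, compute $\hat u:=\inf_\theta U(\theta)$. Writing $\hat{\mathcal R}$ for the empirical risk on these observations, put $\Delta:=\hat{\mathcal R}(\theta_\circ)-\hat u$ and $\hat B:=\hat{\mathcal R}(\theta_\circ)-\hat{\mathcal R}(\tilde\theta)$.
3. Output $\hat\theta:=(1-s)\theta_\circ+s\tilde\theta$, where $s:=G(\Delta)/\max\{\hat B,G(\Delta)\}$ if $G(\Delta)>0$, and $s:=0$ otherwise.

**Proposition 4.2.** *Let $\sigma:=\sup_{\theta,\xi}|h(\theta,\xi)-h(\theta_\circ,\xi)|$. There are $L_0$ and $C$, depending only on $\alpha$, such that if $L\ge L_0$ and $L^7\le\sqrt{n/v}$, then for every $p_*$,*

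$$\mathcal E_{p_*}(\hat\theta)\le CL^7e^L\sqrt{\frac vn},\qquad \mathcal S_{p_*}(\hat\theta)\le\frac{\sigma+C/L}{L\sqrt n}.$$

The procedure aims for an estimated gain of $G(\Delta)$ over the default. Ambiguity aversion forces $\Delta$ and $\hat B$ to carry almost the same sampling noise. That noise cancels in the true gain, except for a factor $G'(\Delta)-G(\Delta)/\Delta\le1/L$.

Together with Section 3, Theorem 4.1 shows that calibration brings no gain in order when accuracy must stay at the minimax rate.

**Corollary 4.3.** *Fix $\alpha$, let $d$ be large enough and $n\ge d^3$, and consider all problems of type (a). There are $c,C>0$, depending only on $\alpha$, such that:*

1. *With $\phi=\phi_{\sqrt{nd}}$, the optimizer (1) always has $\mathcal E\le C\sqrt{d/n}$ and $\mathcal S\le C/\sqrt n$.*
2. *On one such problem, every procedure with $\sup_{p_*}\mathcal E\le C\sqrt{d/n}$ has $\sup_{p_*}\mathcal S\ge c/\sqrt n$.*
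3. *Every $\phi$ for which (1) always has $\mathcal S\le C/\sqrt n$ satisfies $\gamma_\phi^*\ge c\sqrt{nd}$.*

**Squared Loss.** The logarithmic gain in (3) is not available in every problem. Consider Gaussian location estimation, with the unbounded loss $h(\theta,\xi)=\|\theta-\xi\|^2$ and $p_*=\mathcal N(\mu,I_d)$, $\mu\in\mathbb R^d$.

**Proposition 4.4.** *Every procedure with $\sup_\mu\mathcal E<\infty$ has $\sup_\mu\mathcal S\ge\sqrt{2d}/n$. The sample mean attains equality.*

Here no finite sacrifice of accuracy buys any reduction in worst-case variability.

## 5 Discussion

We have shown that the stabilization observed for the DP criterion holds uniformly over distributions and can be as large as a factor $\sqrt d$. The full gain requires ambiguity aversion of order $\sqrt{nd}$. Beyond that point, any procedure can gain at most a further logarithm, at the price given by (3).

The results have three limitations. The lower bounds are worst-case statements, so they leave room for larger gains when the prior happens to suit the data. Theorems 3.1 and 3.2 match over the whole range $\gamma\le\sqrt{nd}$ only when $n\gtrsim d^3$, and we do not know whether the term $(D/n)^{3/4}$ is needed. Finally, we analyze the exact criterion and do not track the error of its Monte Carlo approximations.

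## Appendix A: Technical Proofs

We write $P=p_*$, $P_n=p_{\boldsymbol\xi^n}$, $\mathcal R=\mathcal R_{p_*}$ and $h_\theta=h(\theta,\cdot)$. For a measure $q$, put $qf=\int f\,\mathrm dq$ and $\|f\|_q^2=qf^2$. The $L^2$ and $L^4$ norms of random variables are $\|\cdot\|_2$ and $\|\cdot\|_4$. Constants $C$ may change from line to line and depend at most on $\alpha$.

**Proof of Lemma 2.1.** Let $f=h_\theta-\eta$ and $X=pf$, where $p\sim\mathrm{DP}(a,\bar p)$. The identity of Cifarelli and Regazzini (1990) states that, for $|t|<1$,

$$M(t):=\mathbb E[(1-tX)^{-a}]=\exp\{-a\,\bar p\log(1-tf)\}.$$

Since $e^{\gamma X}\le(1-\lambda X)^{-a}$, we get $U(\theta)\le\eta+\bar p\,\ell(f)$ for every $\eta\in[0,1]$.

The derivative in $\eta$ of the right side is $1-\bar p[(1-\lambda f)^{-1}]$. It is nonpositive at $0$ and nonnegative at $1$, so we can choose $\eta$ where it vanishes. Then $\bar p[f/(1-\lambda f)]=0$, that is, $M'(\lambda)=0$.

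Let $\tilde{\mathbb E}$ denote expectation under the density $(1-\lambda X)^{-a}/M(\lambda)$. Computing $M''(\lambda)/M(\lambda)$ from both expressions for $M$ gives

$$a(a+1)\,\tilde{\mathbb E}\frac{X^2}{(1-\lambda X)^2}=a\,\bar p\frac{f^2}{(1-\lambda f)^2}\le4a.$$

Now use Jensen's inequality, the bound $x+\log(1-x)\ge-x^2/(1-x)$, and $1-\lambda X\le3/2$:

$$\log\frac{\mathbb Ee^{\gamma X}}{M(\lambda)}\ge a\,\tilde{\mathbb E}[\lambda X+\log(1-\lambda X)]\ge-6\lambda^2.$$

Division by $\gamma=a\lambda$ finishes the proof. ∎

**Common Tools.** For $z=(\theta,\eta)\in\Theta\times[0,1]$, define

$$f_z:=h_\theta-\eta,\qquad H_z:=\eta+\ell(f_z)=h_\theta+\psi(f_z),\qquad\psi(x):=\ell(x)-x.$$

For $|x|\le1$ and $\lambda\le1/2$,

$$0<\ell'(x)\le2,\quad \ell''(x)\ge4\lambda/9,\quad 0\le\psi(x)\le\lambda x^2,\quad|\psi'(x)|\le2\lambda.\tag{5}$$

Lemma 2.1 and $0\le H_z\le3/2$ give, for all $\theta$,

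$$\Big|U(\theta)-\min_\eta P_nH_{\theta,\eta}\Big|\le\frac Cn,\qquad 0\le\min_\eta P_nH_{\theta,\eta}-P_nh_\theta\le\lambda.\tag{6}$$

Let $q$ be a probability measure, and let $J(z)$ be $qH_z$ plus a convex function of $\theta$. Then, for all $z,z'$,

$$\|f_z-f_{z'}\|_q^2\le\frac9\lambda\big[J(z)+J(z')-2\inf J\big].\tag{7}$$

Indeed, at the midpoint $\bar z$, convexity of $h$ gives $f_{\bar z}\le(f_z+f_{z'})/2$. By (5), $H_{\bar z}\le(H_z+H_{z'})/2-\lambda(f_z-f_{z'})^2/18$, and (7) follows.

We also use two standard facts (Boucheron, Lugosi and Massart, 2013, Chapters 3, 6 and 11).

*(F1) The Efron–Stein inequality.* Let $F$ be a function of independent variables. Then $\operatorname{Var}F\le\sum_i\mathbb E(F-F^i)^2$ whenever $F^i$ does not depend on the $i$-th variable. Also $\operatorname{Var}F\le\sum_i\mathbb E(F_i'-F)_+^2$, where $F_i'$ is obtained by resampling the $i$-th variable.

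*(F2) Symmetrization, contraction and bounded differences.* Let $\mathscr F$ be a class of functions with values in an interval $I\subseteq[-2,2]$, and let $\tau$ be $4$-Lipschitz on $I$. Suppose that $\mathbb E\sup_{\mathscr F}|(P_n-P)f|\le\rho$, where $\rho\ge n^{-1/2}$. Then $Y=\sup_{\mathscr F}|(P_n-P)\tau(f)|$ satisfies $\mathbb EY\le C\rho$ and $\|Y-\mathbb EY\|_4\le C/\sqrt n$.

**Proof of Theorem 3.1.** Put $r:=\sqrt{D/n}$, so that $\lambda\le r\le1/2$ and $1/n\le r^2$. We approximate $\mathcal R(\theta_n)$ by a difference quotient of optimal values. This device is familiar from the study of free energies in spin glasses.

*Step 1: the empirical process.* Let $\mathscr G:=\{f_z-f_{z'}\}$. In case (a), let $\mathscr G_0=\mathscr G$. In case (b), let $\mathscr G_0$ be the subclass in which $h_\theta$ and $h_{\theta'}$ belong to the net. For an independent copy $(\xi_i')$ of the sample, put

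$$\chi:=\sup_{g\in\mathscr G_0}\frac{|\sum_i(g(\xi_i)-g(\xi_i'))|}{\big(\sum_i(g(\xi_i)-g(\xi_i'))^2\big)^{1/2}},\qquad 0/0:=0.$$

Swap each pair $(\xi_i,\xi_i')$ independently with probability $1/2$. This shows that $\chi$ has the law of $\sup_u|\langle\epsilon,u\rangle|$, where $\epsilon$ is a vector of random signs and $u$ ranges over an independent set of unit vectors. These vectors lie in a $d$-dimensional subspace in case (a), and number at most $e^{2D}$ in case (b). In both cases $\mathbb E\chi^4\le CD^2$.

Let $W:=(\mathbb E[\chi^2\mid\boldsymbol\xi^n]/n)^{1/2}$, so that $\|W\|_4\le Cr$. Averaging over the copy and applying Cauchy–Schwarz gives $|(P_n-P)g|\le W(\|g\|_{P_n}+\|g\|_P)$ on $\mathscr G_0$. Every $g\in\mathscr G$ is uniformly within $2/n$ of $\mathscr G_0$, so

$$|(P_n-P)g|\le W\big(\|g\|_{P_n}+\|g\|_P+4/n\big)+4/n.$$

Thus $\mathbb E\sup_{\mathscr G}|(P_n-P)g|\le Cr$, and therefore also $\mathbb E\sup_z|(P_n-P)f_z|\le Cr$. By (F2), $W':=\sup_{\mathscr G}|(P_n-P)g^2|$ satisfies $\|W'\|_4\le Cr$, and

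$$\mathbb E\sup_z|(P_n-P)\ell(f_z)|\le Cr.\tag{8}$$

Put $T:=1+(W+W')/r$. Then $\|T\|_4\le C$ and $\|g\|_P\le\|g\|_{P_n}+\sqrt{rT}$. Hence, on $\mathscr G$,

$$|(P_n-P)g|\le C\min\big\{rT,\ rT\|g\|_{P_n}+r^{3/2}T^2\big\}.\tag{9}$$

*Step 2: excess risk.* By (6), $\theta_n$ minimizes $P_nh_\theta$ to within $\lambda+C/n$. For $\gamma=0$ this is immediate from (1). By (9), $0\le\mathcal R(\theta_n)-\inf\mathcal R\le CrT$. This proves the bound on $\mathcal E$. It also gives $\mathcal S\le Cr$, which suffices when $\gamma\le\sqrt n$. From now on $\gamma>\sqrt n$, so that $1/(\lambda n)\le Cr$.

*Step 3: a difference quotient.* Since $H_z=h_\theta+\psi(f_z)$ and $|\psi'|\le2r$, (9) gives

$$\big|\mathcal R(\theta)-\mathcal R(\theta')-P_n(H_z-H_{z'})\big|\le C\big(rT\|f_z-f_{z'}\|_{P_n}+r^{3/2}T^2\big).\tag{10}$$

Let $\delta:=\lambda/\sqrt r$. For $t\in\{0,\delta\}$, let $z^t=(\theta^t,\eta^t)$ minimize $J_t(z):=P_nH_z+t\mathcal R(\theta)$, and call the minimum $\Phi_t$. Evaluating each objective at the other minimizer shows that

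$$\mathcal R(\theta^\delta)\le A:=\frac{\Phi_\delta-\Phi_0}{\delta}\le\mathcal R(\theta^0).$$

Put $x:=\|f_{z^\delta}-f_{z^0}\|_{P_n}$ and $y:=\mathcal R(\theta^0)-\mathcal R(\theta^\delta)$. We have $0\le J_0(z^\delta)-\Phi_0\le\delta y$. Therefore (7) gives $x^2\le9y/\sqrt r$, and (10) gives $y\le C(rTx+r^{3/2}T^2)$. Solving these two inequalities yields

$$y\le Cr^{3/2}T^2,\qquad x^2\le CrT^2.\tag{11}$$

By (6), some $z_n=(\theta_n,\eta_n)$ has $J_0(z_n)-\Phi_0\le C/n$. By (7), $\|f_{z_n}-f_{z^0}\|_{P_n}^2\le C/(\lambda n)\le Cr$. Then (10) gives $|\mathcal R(\theta_n)-\mathcal R(\theta^0)|\le Cr^{3/2}T^2$. Together with (11), this shows

$$\|\mathcal R(\theta_n)-A\|_2\le Cr^{3/2}.\tag{12}$$

*Step 4: the variance of $A$.* The function $J_t(z)-n^{-1}\ell(f_z(\xi_i))$ does not depend on $\xi_i$. Let $\Phi_t^i$ be its minimum, and let $z^{t,i}$ be a minimizer chosen without using $\xi_i$. Comparing minimizers again,

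$$\ell(f_{z^t}(\xi_i))\le n(\Phi_t-\Phi_t^i)\le\ell(f_{z^{t,i}}(\xi_i)).\tag{13}$$

Let $\zeta_{t,i}\in[0,4]$ be the difference between the two ends of (13). Then $J_t(z^{t,i})-\Phi_t\le\zeta_{t,i}/n$, so (7) gives $\|f_{z^{t,i}}-f_{z^t}\|_{P_n}^2\le Cr\zeta_{t,i}$.

Put $\bar\zeta_t:=n^{-1}\sum_i\mathbb E\zeta_{t,i}$. By the independence of $z^{t,i}$ and $\xi_i$, followed by (8) and $\ell'\le2$,

$$\bar\zeta_t=\frac1n\sum_i\mathbb E\big[P\ell(f_{z^{t,i}})-P_n\ell(f_{z^t})\big]\le Cr+C\sqrt{r\bar\zeta_t}.$$

Hence $\bar\zeta_t\le Cr$. With $A^i:=(\Phi_\delta^i-\Phi_0^i)/\delta$, inequality (13) gives

$$n\delta\,|A-A^i|\le2|f_{z^\delta}(\xi_i)-f_{z^0}(\xi_i)|+\zeta_{0,i}+\zeta_{\delta,i}.$$

Using (F1), (11) and $\zeta_{t,i}^2\le4\zeta_{t,i}$, we obtain

$$\operatorname{Var}A\le\frac{C(\mathbb Ex^2+\bar\zeta_0+\bar\zeta_\delta)}{n\delta^2}\le\frac{Cr^2}{n\lambda^2}\le\frac{CD}{\gamma^2}.$$

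Combining this with (12) proves the bound on $\mathcal S$. Finally, if $n\ge D^3$, then $r^{3/2}\le n^{-1/2}\le2\sqrt D/(\sqrt n+\gamma)$. ∎

**Proof of Theorem 3.2.** All constants in this proof are absolute. Put $k:=d-1$ and

$$\Theta:=\{(s,u)\in\mathbb R\times\mathbb R^k:\|u\|_\infty\le s\le1\}.$$

An observation is $\xi=(B,S,I)\in\{-1,1\}^2\times\{1,\dots,k\}$, and the loss is

$$h((s,u),\xi):=\tfrac12+\tfrac14(Bs+Su_I).$$

Under $p_b$, the three coordinates are independent, $S$ and $I$ are uniform, and $\mathbb EB=b$. The true risk is then $1/2+bs/4$.

*Step 1: the optimizer.* Let $\gamma:=\max\{\gamma_\phi^*,\sqrt n\}\le n/2$ and $\lambda:=\gamma/a$. The function $\phi$ is convex, and $y\mapsto\phi(\gamma^{-1}\log y)$ is concave. Jensen's inequality, Lemma 2.1 with $\eta=1/2$, and (5) give

$$\bar ph_\theta\le\phi^{-1}(V_{\boldsymbol\xi^n}(\theta))\le U(\theta)\le\bar ph_\theta+\lambda s^2/4.$$

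Let $X:=\|\bar p[Se_I]\|_{\ell^1}-\bar p[B]$, where $e_1,\dots,e_k$ is the standard basis. For fixed $s$, we have $\min_u\bar ph_{(s,u)}=1/2-sX/4$. Write $s_n$ for the first coordinate of $\theta_n$.

If $X<0$, comparison with the decision $(0,0)$ gives $s_n=0$. If $X>0$, put $s':=\min\{1,X/(2\lambda)\}$. Some decision with $s=s'$ has $\phi^{-1}(V_{\boldsymbol\xi^n})\le1/2-s'X/8$. It follows that

$$s_n\ge\tfrac12\min\{1,X/(2\lambda)\}.\tag{14}$$

*Step 2: the choice of $b$.* Let $N:=\|\sum_iS_ie_{I_i}\|_{\ell^1}$. Each coordinate of this sum has second moment $n/k$ and fourth moment at most $4(n/k)^2$. Hölder's inequality gives $\sqrt{nk}/2\le\mathbb EN\le\sqrt{nk}$. By (F1), $\operatorname{Var}N\le n$, so $\operatorname{Var}(N-\sum_iB_i)\le2n$. Moreover,

$$\Big|aX-\Big(N-\sum_iB_i\Big)\Big|\le2\alpha\le\sqrt{nk}/8.$$

Chebyshev's inequality gives $\mathbb P(X<0)\le128/k$ at $b=\frac14\sqrt{k/n}$, and $\mathbb P(X\ge0)\le128/k$ at $b=\frac54\sqrt{k/n}\le5/8$. For $k\ge256$, continuity provides a $b$ between these values with $\mathbb P(X<0)=1/2$. Take $p_*=p_b$.

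Given the pairs $(S_i,I_i)$, the variable $aX$ is a constant minus $\sum_iB_i$. The point probabilities of this sum are at most $C/\sqrt n$, and $a\le2n$. Thus $\mathbb P(0\le X<c_1/\sqrt n)\le1/4$ for a small constant $c_1$, provided $d_0$ is large.

The risk therefore equals $1/2$ with probability at least $1/2$. By (14), with probability at least $1/4$ it exceeds $1/2$ by at least

$$\frac b8\min\Big\{1,\frac{c_1}{2\lambda\sqrt n}\Big\}\ge\frac{c_2\sqrt d}{\gamma}.$$

Its variance is thus at least $c_2^2d/(8\gamma^2)$. ∎

**Proof of Proposition 4.2.** Put $r:=\sqrt{Lv/n}$, so that $\lambda=L^4r$. For $L\ge4$, the assumptions give

$$m\le k,\quad k\ge n(1-2/L),\quad\sqrt{v/m}\le r,\quad\frac{L^4}{\sqrt n}\le\lambda\le L^{-2},\quad\frac1m\le\frac Ln\le\frac{1}{L^6\sqrt n}.$$

Let $P'$ and $P''$ be the empirical measures of the two subsamples, and write $h_\circ=h_{\theta_\circ}$. Define

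$$\Omega:=\sum_{q\in\{P',P''\}}\Big(\sup_\theta|(q-P)h_\theta|+\sup_z|(q-P)H_z|\Big),\qquad Z:=(P''-P)(h_\circ-h_{\tilde\theta}).$$

By (4) and (F2), $\mathbb E\Omega\le Cr$ and $\|\Omega-\mathbb E\Omega\|_4\le C/\sqrt m$. Since the subsamples are independent, $\|Z\|_2\le\sigma/\sqrt k$ and $\|Z\|_4\le C/\sqrt n$. Since the loss is affine,

$$\mathcal R(\theta_\circ)-\mathcal R(\hat\theta)=s(\hat B-Z).\tag{15}$$

*Step 1: $\Delta$ is close to $\hat B$.* Applying (6) to each subsample gives

$$|\hat u-\inf\mathcal R|\le\lambda+\Omega+Cr,\qquad\mathcal R(\tilde\theta)-\inf\mathcal R\le\lambda+2\Omega+Cr.\tag{16}$$

Thus $Y:=|\Delta-\hat B|=|P''h_{\tilde\theta}-\hat u|\le2\lambda+4\Omega+Cr$. If $L_0$ is large, it follows that

$$(Y-b)_+\le\big(4(\Omega-\mathbb E\Omega)-\lambda\big)_+\le16(\Omega-\mathbb E\Omega)^2/\lambda.$$

Consequently,

$$\|Y\|_4\le C\lambda,\qquad\|(Y-b)_+\|_2\le\frac C{m\lambda}\le\frac C{L^2\sqrt n}.\tag{17}$$

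*Step 2: the noise in $\Delta$ is nearly $Z$.* Fix a deterministic $z_*$ minimizing $PH_z$ to within $r$. Put

$$F:=\inf_zP''(H_z-H_{z_*}),\qquad\Delta_*:=P(h_\circ-H_{z_*})-\mathbb EF.$$

By (6), $\Delta-\Delta_*=(P''-P)(h_\circ-H_{z_*})-(F-\mathbb EF)+O(1/m)$. Apart from the last term, this is a centered function of the second subsample with differences bounded by $C/k$. Hence $\|\Delta-\Delta_*\|_4\le C/\sqrt n$. We next bound

$$\varrho:=\Delta-\Delta_*-Z=(P''-P)(h_{\tilde\theta}-H_{z_*})-(F-\mathbb EF)+O(1/m).$$

By (6), some $\tilde z=(\tilde\theta,\tilde\eta)$, depending only on the first subsample, minimizes $P'H_z$ to within $C/m$. Let $\hat z$ minimize $P''H_z$ to within $n^{-2}$. Both points minimize $PH_z$ to within $2\Omega+Cr$, and $z_*$ minimizes $P''H_z$ to within $2\Omega+r$. Three applications of (7) give

$$\mathbb E\Big[\|f_{\tilde z}-f_{z_*}\|_P^2+\|f_{\hat z}-f_{z_*}\|_P^2+\|f_{\hat z}-f_{z_*}\|_{P''}^2\Big]\le\frac{Cr}\lambda=\frac C{L^4}.\tag{18}$$

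Up to an additive constant, $h_{\tilde\theta}-H_{z_*}$ equals $f_{\tilde z}-f_{z_*}-\psi(f_{z_*})$. Conditioning on the first subsample, we see that the first term of $\varrho$ has $L^2$ norm at most $C(L^{-2}+\lambda)/\sqrt k$.

For the second term, replace an observation $\xi_i$ of the second subsample by a copy $\xi_i'$. Evaluating the new infimum at $\hat z$ gives

$$F_i'-F\le\frac2k\Big(|f_{\hat z}-f_{z_*}|(\xi_i')+|f_{\hat z}-f_{z_*}|(\xi_i)\Big)+n^{-2}.$$

By (F1) and (18), $\operatorname{Var}F\le C/(L^4n)$. We conclude that

$$\|\varrho\|_2\le\frac C{L^2\sqrt n}.\tag{19}$$

*Step 3: cancellation.* The function $w$ is $(Lb)^{-1}$-Lipschitz, and $x-be^L\le G(x)\le(x-b)_+$. For $x>0$, we have $xw(x)-G(x)=\int_0^xyw'(y)\,\mathrm dy\in[0,x/L]$. We claim that

$$|s\hat B-G(\Delta)|\le(Y-b)_+,\qquad|s-w(\Delta)|\le\frac1L+\frac Yb.\tag{20}$$

If $\Delta\le b$, both left sides vanish. Suppose that $\Delta>b$.

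- If $\hat B\ge G(\Delta)$, then $s\hat B=G(\Delta)$ and $|s\Delta-G(\Delta)|\le Y$.
- If $\hat B<G(\Delta)$, then $s=1$. In this case $0<G(\Delta)-\hat B\le Y-b$ and $0\le\Delta-G(\Delta)\le Y$.

In both cases $|s-G(\Delta)/\Delta|\le Y/b$, and (20) follows.

Now decompose the gain (15) around the constant $G(\Delta_*)$:

$$\begin{aligned}s(\hat B-Z)-G(\Delta_*)={}&[s\hat B-G(\Delta)]+[G(\Delta)-G(\Delta_*)-w(\Delta)(\Delta-\Delta_*)]\\&+w(\Delta)\varrho+(w(\Delta)-s)Z.\end{aligned}$$

The second bracket is at most $(\Delta-\Delta_*)^2/(Lb)$ in absolute value, so its $L^2$ norm is at most $C/(nLb)$. With (17), (19) and (20), each of the first three terms has $L^2$ norm at most $C/(L^2\sqrt n)$. The last term has $L^2$ norm at most

$$\frac{\|Z\|_2}L+\frac{\|Y\|_4\|Z\|_4}b\le\frac\sigma{L\sqrt k}+\frac C{L^2\sqrt n}.$$

Since $k\ge n(1-2/L)$, this proves the bound on $\mathcal S$.

Finally, (15) and (20) show that the gain is at least $\Delta-be^L-Y-|Z|$. By (16), $\Delta\ge\mathcal R(\theta_\circ)-\inf\mathcal R-\lambda-2\Omega-Cr$. Hence $\mathcal E\le be^L+C\lambda\le CL^7e^L\sqrt{v/n}$. ∎

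**Proof of Theorem 4.1.** *Lower bound.* We combine Assouad's hypercube with the Cramér–Rao inequality, integrated over the signal strength. Derumigny and Schmidt-Hieber (2023) use related change-of-expectation inequalities to trade bias against the variance of an estimator.

Let $x_1,\dots,x_d$ be shattered by $\mathscr C$. For $u\in\{-1,1\}^d$ and $t\in[0,1]$, let $p_{u,t}$ draw $j$ uniformly and label $x_j$ by $u_j$ with probability $(1+t)/2$, and by $-u_j$ otherwise. Consider a procedure with excess risk at most $\varepsilon$ and variability at most $S$ under all these laws. Put

$$A_u:=\frac1d\sum_ju_j\hat\theta(x_j),\qquad\pi(t):=2^{-d}\sum_u\mathbb E_{u,t}A_u.$$

The function $\pi$ is a polynomial. The risk of $\hat\theta$ is $(1-tA_u)/2$, and the optimal risk is $(1-t)/2$. We record three constraints on $\pi$.

First, the bound on the excess risk gives $\pi(t)\ge1-2\varepsilon/t$.

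Second, if $u$ and $u'$ differ in one coordinate, the Hellinger affinity of $p_{u,t}$ and $p_{u',t}$ is $1-(1-\sqrt{1-t^2})/d\ge1-t^2/d$. The total variation distance between their $n$-fold products is therefore at most

$$\sqrt{1-(1-t^2/d)^{2n}}\le t\sqrt{2n/d}.$$

Pairing such vectors in the definition of $\pi$ gives $\pi(t)\le t\sqrt{2n/d}$.

Third, for $0<t<1$, the score of the sample with respect to $t$ is centered and has variance $n/(1-t^2)$. The standard deviation of $A_u$ is at most $2S/t$. By Cauchy–Schwarz,

$$\pi'(t)\le\frac{2S\sqrt n}{t\sqrt{1-t^2}}.$$

Take $t_0:=\sqrt{d/n}/\Lambda$ and $t_1:=\min\{1,\varepsilon\Lambda\}$, so that $t_0<t_1$. An antiderivative of $1/(t\sqrt{1-t^2})$ is $\log\big(t/(1+\sqrt{1-t^2})\big)$. The three constraints give

$$1-2\varepsilon-\frac4\Lambda\le\pi(t_1)-\pi(t_0)\le2S\sqrt n\,\log\frac{2t_1}{t_0}\le2S\sqrt n\,\big(\Lambda+\log(2\Lambda^2)\big).$$

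This is (2).

*Upper bound.* The VC uniform law of large numbers (Vershynin, 2018, Theorem 8.3.23) bounds the expected uniform deviation over $\mathscr C$ by $C\sqrt{d/k}$. Adding the fair coin and taking the convex hull do not change this deviation, so (4) holds with $v=Cd$.

Apply Proposition 4.2 with $\alpha=1$, $\theta_\circ=0$, $\sigma=1/2$ and $L:=\Lambda-9\log\Lambda$. Its conditions hold for large $\Lambda$, because $\sqrt{n/d}\ge2e^\Lambda$. The resulting $\hat\theta$ has excess risk at most $C\varepsilon/\Lambda^2\le\varepsilon/\Lambda$.

Now output $\rho\hat\theta$, where $\rho:=1-2\varepsilon+2\varepsilon/\Lambda\in[0,1]$. The excess risk is at most $(1-\rho)/2+\varepsilon/\Lambda=\varepsilon$. The variability is at most

$$\rho\,\frac{1/2+C/L}{L\sqrt n}\le\frac{1-2\varepsilon+C\Lambda^{-1}\log\Lambda}{2\Lambda\sqrt n}.$$

Since $2\Lambda=\log(n\varepsilon^2/d)$, this and (2) prove (3). ∎

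**Proof of Corollary 4.3.** Part 1 follows from Theorem 3.1. For part 2, let $\mathscr C$ consist of all classifiers on $d$ points, so that $\Theta=[-1,1]^d$. Apply (2) with $\varepsilon=\max\{C,e^{16}\}\sqrt{d/n}$, which is at most $1/4$ for large $d$. For part 3, either $\gamma_\phi^*>n/2\ge\sqrt{nd}$, or Theorem 3.2 gives $\sqrt n+\gamma_\phi^*\ge c'\sqrt{nd}$. For large $d$, the claim follows in both cases. ∎

**Proof of Proposition 4.4.** By sufficiency and scaling, it suffices to treat a randomized procedure based on one observation $X=\mu+Z$, with $Z\sim\mathcal N(0,I_d)$. Let $Y:=\|\hat\theta-\mu\|^2$, which is the risk minus $d$. We may assume that $S:=\sup_\mu\mathcal S$ is finite, so that $\sup_\mu\mathbb E_\mu Y^2<\infty$. For every $\mu$, Cauchy–Schwarz gives

$$\mathbb E_\mu[Y(\|Z\|^2-d)]\le S\sqrt{2d}.$$

Average this over $\mu\sim\mathcal N(0,\tau^2I_d)$, and put $\omega:=\tau^2/(1+\tau^2)$. Then $\mu=\omega X+\sqrt\omega\,N$, where $N$ is standard normal and independent of $(X,\hat\theta)$. With $e:=\hat\theta-\omega X$ and $\nu:=(1-\omega)X\sim\mathcal N(0,(1-\omega)I_d)$, we have $Y=\|e-\sqrt\omega N\|^2$ and $Z=\nu-\sqrt\omega N$. Integrating out $N$ gives

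$$\mathbb E[Y(\|Z\|^2-d)]=2d\omega^2+4\omega\,\mathbb E\langle e,\nu\rangle+\mathbb E\big[\|e\|^2\big(\|\nu\|^2-(1-\omega)d\big)\big].$$

Since $\|e\|^2\le\mathbb E[Y\mid X,\hat\theta]$, the moment $\mathbb E\|e\|^4$ is bounded uniformly in $\tau$. The last two terms therefore vanish as $\tau\to\infty$, and $S\ge\sqrt{2d}$. For $\hat\theta=X$, the variable $Y$ is chi-squared with variance $2d$, so equality holds. ∎
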